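# Variational Inference via Lipschitz Resolution of Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

A resolution map makes mean-field variational inference accurate in a singular model, and it has been proposed to learn this map with a normalizing flow. Resolution maps collapse volume, however, while numerically stable flows are bi-Lipschitz. We determine what such flows can achieve. Consider any analytic model with real log canonical threshold $\lambda$ and multiplicity $m$, and a prior bounded above and below. The minimum variational free energy over $L$-bi-Lipschitz flows with a learned unimodal mean-field source is
$$\lambda\log n-(m-1)\log\log\min(L,n)+O(1),$$
uniformly in $n,L\ge2$. The leading term is attained by a single volume-preserving flow that does not depend on the data. When $m>1$, a bounded variational gap requires $L$ to be a power of $n$. We also give the formula for mixtures of flows. The proof replaces Hironaka's theorem by a standard form in volume-preserving Lipschitz coordinates. More regularity cannot be demanded: for a tanh network with zero truth, flows with a uniformly Hölder Jacobian attain $\lambda$ if and only if there are at most four hidden units.

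## 1 Introduction

The posterior of a singular model, such as a neural network, does not become Gaussian as the sample grows. Singular learning theory (Watanabe, 2009) describes it through a change of variables. Let $K(w)$ be the Kullback-Leibler divergence from the truth $p_0(x,y)$ to the model $p(x,y|w)$, and let $\varphi$ be the prior. A **resolution map** $w=g(\xi)$ locally produces the **standard form**
$$K(g(\xi))=\xi^{2\boldsymbol k},\qquad \varphi(g(\xi))|g'(\xi)|=|\xi^{\boldsymbol h}|\,b(\xi).\tag{1}$$

Our starting point is the paper *Variational Inference via Resolution of Singularities*, cited below as VIRS. Building on Bhattacharya et al. (2020), it studies a mean-field family in the coordinates $\xi$. It then proposes to learn $g$ with a normalizing flow while also learning the source distribution.

The theory in VIRS concerns the exact resolution map and does not transfer to the flow. For a positive prior, the factor $\xi^{\boldsymbol h}$ in equation 1 records the vanishing of the Jacobian. A flow is invertible, and it is numerically reliable only when it and its inverse have moderate Lipschitz constants. We ask how much of the evidence a flow of given conditioning can recover, and answer up to a bounded error.

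**Assumption 1.** The parameter set $W\subset\mathbb R^d$ is compact, semianalytic and the closure of its interior. The function $K\ge0$ is analytic near $W$, and its zero set in $W$ is nonempty and has measure zero. The prior is supported on $W$ and lies between two positive constants there.

Assumption 1 is in force throughout. The **real log canonical threshold** (RLCT) $\lambda$ and its **multiplicity** $m$ are characterized by
$$\bar Z_K(n):=\int_We^{-nK}\varphi\,dw\asymp n^{-\lambda}(\log n)^{m-1},\qquad n\ge2.\tag{2}$$
Positive constants $c,C$, and those implicit in $\asymp$ and $O(1)$, may depend on the model and the prior. They never depend on $n$ or on the variational distribution.

Let $K_n(w)=\frac1n\sum_i\log\frac{p_0(y_i|x_i)}{p(y_i|x_i,w)}$ be the empirical counterpart of $K$ for a dataset $\mathcal D_n$. Only Corollary 5.4 uses the next condition, which holds under the Fundamental Conditions of Watanabe (2009, Chapter 6).

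**Assumption 2.** $M_n:=\sup_{K(w)>0}\sqrt n\,|K_n(w)-K(w)|/\sqrt{K(w)}$ is bounded in probability.

## 2 Variational inference with well-conditioned flows

For a distribution $\mu$ and real $n\ge 2$, the deterministic **variational free energy** is
$$F_n(\mu)=nE_\mu K+\mathrm{KL}(\mu\|\varphi).\tag{3}$$
This is $-\Psi_K$ in the notation of VIRS. Its infimum over all $\mu$ is $-\log\bar Z_K(n)$. Replacing $K$ by $K_n$ gives $\bar F_n(\mu)$, the negative ELBO up to a term free of $\mu$.

A univariate density $q_j$ is **unimodal** if every set $\{q_j>t\}$ is an interval. Gaussian, uniform and generalized gamma densities are unimodal, truncated or not. Let $\mathcal Q(L)$ consist of the push-forwards $G_\sharp q$, where the **source** $q=\prod_jq_j$ has unimodal factors and the **flow** $G$ is $L$-bi-Lipschitz on the support of $q$:
$$L^{-1}|\xi-\xi'|\le|G(\xi)-G(\xi')|\le L|\xi-\xi'|.$$
No architecture is imposed. Let $\mathcal Q(L,N)$ consist of mixtures of at most $N$ members of $\mathcal Q(L)$.

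**Contribution** Our main result, Theorem 5.1, gives
$$\inf_{\mu\in\mathcal Q(L)}F_n(\mu)=\lambda\log n-(m-1)\log\log L+O(1),\qquad 2\le L\le n.\tag{4}$$
This is Watanabe's free energy formula with $L$ in place of $n$ in the second term. In particular, no degenerate change of variables is needed to reach $\lambda$.

The theorem also treats $\mathcal Q(L,N)$. This addresses a remark in Section 3 of VIRS, which asks whether learning several maps has any advantage. When $m=1$ the advantage is bounded. When $m>1$, using $N$ maps gains $\log N+O(1)$ until the variational gap is bounded.

Theorem 6.1 shows that equation 4 fails at order $\log n$ if the Jacobian must be Hölder continuous. The failure occurs in the tanh network used in the experiments of VIRS.

**Remark.** *The source must be learned. If $q$ is a fixed bounded density, equation 2 gives $\mu(K\le x)\le CL^dx^{\lambda/2}$, so $E_\mu K\ge cL^{-2d/\lambda}$. Then even $F_n=O(\log n)$ forces $L\ge n^c$ for large $n$.*

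## 3 Singular learning theory in Lipschitz coordinates

An **additive flow** is a map $O\circ T$ of $\mathbb R^d$, where $O$ is orthogonal and $T_j(y)=y_j+\theta_j(y_1,\dots,y_{j-1})$ with Lipschitz $\theta_j$. It is built from $d-1$ additive coupling layers and a rigid motion, and it preserves volume. Exponentials and logarithms of vectors are taken coordinatewise.

**Theorem 3.1** (Lipschitz standard form). *For every $\eta>0$ there are finitely many $e^\eta$-bi-Lipschitz additive flows $g_\alpha$, nonempty open convex polyhedra $P_\alpha\subset\mathbb R^d$ and vectors $\kappa_\alpha\in\mathbb Q^d$ such that, with $U_\alpha=\{e^{-u}:u\in P_\alpha\}$:*

1. *The sets $g_\alpha(U_\alpha)$ lie in $W$ and cover it up to a null set.*
2. *$K(g_\alpha(y))\asymp y^{\kappa_\alpha}$ on $U_\alpha$.*

The proof is in Appendix A. The Jacobian factor of equation 1 has disappeared, and the information it carried is now in the shape of $P_\alpha$. We fix such charts with $e^\eta\le\sqrt2$.

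Write $\Sigma(u)=\sum_ju_j$, and let $R_\alpha$ be the recession cone of $\bar P_\alpha$. Since $U_\alpha$ is bounded, $R_\alpha\subset[0,\infty)^d$. Consider the linear programs
$$\lambda'=\min_\alpha\ \min\{\Sigma(v):v\in R_\alpha,\ \langle\kappa_\alpha,v\rangle=1\}.\tag{5}$$
At least one is feasible, because $K$ takes arbitrarily small values on sets of positive measure. Hence $0<\lambda'<\infty$. Call a chart **essential** if it attains $\lambda'$, and let $\Delta_\alpha$ be its compact polytope of minimizers. For the other charts put $\Delta_\alpha=\{0\}$.

**Lemma 3.2.** *We have $\lambda'=\lambda$ and $\max_\alpha\dim\Delta_\alpha=m-1$. Moreover, for $u\in P_\alpha$ and $w=g_\alpha(e^{-u})$,*
$$\Sigma(u)\ge-\lambda\log K(w)-C,\tag{6}$$
$$e^{-nK(w)-\Sigma(u)}\le Cn^{-\lambda}\exp\{-c\operatorname{dist}(u,(\log n)\Delta_\alpha)\}.\tag{7}$$

*Proof.* We suppress $\alpha$ and first prove both bounds with $\lambda'$ in place of $\lambda$. The linear form $\Lambda(u)=\Sigma(u)-\lambda'\langle\kappa,u\rangle$ is nonnegative on $R$. Its zero set in $R$ is the cone $E$ generated by $\Delta$.

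Every $u\in P$ is a bounded vector plus a nonnegative combination of finitely many fixed generators of $R$. Each generator either lies in $E$ or has $\Lambda>0$. Therefore
$$\Lambda(u)\ge c\operatorname{dist}(u,E)-C,$$
which implies equation 6.

Put $x=\langle\kappa,u\rangle-\log n$. The left side of equation 7 is at most
$$n^{-\lambda'}\exp\{-ce^{-x}-\lambda'x-\Lambda(u)\}\le Cn^{-\lambda'}\exp\{-\lambda'|x|-c\operatorname{dist}(u,E)\}.$$
For a nonessential chart this is enough. For an essential chart, write the point of $E$ nearest to $u$ as $tv$ with $v\in\Delta$. Then $|t-\log n|\le|x|+C\operatorname{dist}(u,E)$, and equation 7 follows.

Since $dw=e^{-\Sigma(u)}du$, integrating equation 7 gives $\bar Z_K(n)\le Cn^{-\lambda'}(\log n)^p$, where $p=\max_\alpha\dim\Delta_\alpha$. Conversely, take an essential chart with $\dim\Delta=p$ and a cube $u^0+[0,\epsilon_0]^d\subset P$, with $0<\epsilon_0<1$. Then
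$$u\in u^0+[0,\epsilon_0]^d+(\log n)\Delta\quad\Longrightarrow\quad u\in P,\quad nK(w)\le C,\quad e^{-\Sigma(u)}\asymp n^{-\lambda'}.\tag{8}$$
The set on the left has volume at least $c(\log n)^p$, which gives the matching lower bound. Comparison with equation 2 identifies $\lambda'$ and $p$. $\square$

## 4 Related work

Bhattacharya et al. (2020) proved that mean-field inference attains $\lambda\log n+O(1)$ for a model already in the standard form of equation 1. They also showed that this is sharp in two dimensions. VIRS and Wei & Lau (2023) studied the constant term, again given a resolution map. Zhang & Yang (2023) ask what mean-field inference recovers without the standard form. Other expansions of the variational free energy concern particular models, e.g., Nakajima & Watanabe (2007).

The conditioning of flows is studied by Cornish et al. (2020), Behrmann et al. (2021), Verine et al. (2022) and Iske & Schönlieb (2026). Those works address numerical stability and the approximation of a given target. We are not aware of an earlier result that relates conditioning to $\lambda$ and $m$.

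In harmonic analysis, analytic "adapted" coordinates compute the critical integrability index in two variables, and can fail to do so in three (Varchenko, 1976; Phong et al., 1999). Collins et al. (2013) handle all dimensions using fractional power series coordinates on horn-shaped regions. Section 6 is a relative of Varchenko's obstruction, for maps that are only $C^{1,\beta}$ and may vary with $n$.

Theorem 3.1 belongs to the Lipschitz geometry of subanalytic sets. The idea of combining a preparation theorem with Lipschitz graphs is established there (Parusiński, 1994; Valette, 2005; Nguyen & Valette, 2016), and has a $p$-adic counterpart (Cluckers & Halupczok, 2012). We need volume-preserving charts with exactly polyhedral domains, so we prove that version.

## 5 The free energy of well-conditioned flows

**Theorem 5.1.** *Uniformly in $n\ge2$, $L\ge2$ and $N\ge1$,*
$$\inf_{\mu\in\mathcal Q(L,N)}F_n(\mu)=\lambda\log n-\log\min\{N(\log L)^{m-1},(\log n)^{m-1}\}+O(1).\tag{9}$$
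*The upper bound is attained with sources uniform on boxes and flows that are $L$-bi-Lipschitz on all of $\mathbb R^d$. Moreover, for every $\eta>0$ there is one $e^\eta$-bi-Lipschitz additive flow $g$, independent of $n$, such that $F_n(g_\sharp q_n)=\lambda\log n+O_\eta(1)$ for suitable sources $q_n$.*

The example $K=w_1^2w_2^2$ explains the formula. Its posterior is spread evenly over about $\log n$ dyadic rectangles of equal area and different aspect ratios. An $L$-bi-Lipschitz image of one box can resemble only about $\log L$ of them. The next two lemmas make this precise for any model and any unimodal source.

**Lemma 5.2.** *Let $Q$ be a box with sides $r_1\ge\dots\ge r_d>0$, let $\Phi$ be $L$-bi-Lipschitz on $Q$, and let $V$ be a subspace of dimension $k-1$. The fraction of $Q$ on which $\operatorname{dist}(\Phi,V)\le s$ is at most $CL^{2d}s/r_k$.*

*Proof.* Assume $s<r_k$. Fix the coordinates along the $d-k$ shortest sides, and tile the remaining slice by boxes with sides between $r_k/2$ and $r_k$. The image of a tile has diameter at most $\sqrt dLr_k$. Its part within distance $s$ of $V$ is therefore covered by $C(Lr_k/s)^{k-1}$ balls of radius $s$. The preimage of each ball has $k$-dimensional volume at most $(2Ls)^k$. Multiply these bounds and divide by the volume of the tile. $\square$

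For almost every $w\in W$, define $u(w)=-\log g_\alpha^{-1}(w)$ using the first chart that contains $w$. Write $x^\uparrow$ for the increasing rearrangement of a vector $x$.

Let $\mu=G_\sharp q\in\mathcal Q(L)$ have $F=F_n(\mu)<\infty$. Then $\mu(W)=1$, so $q$ has bounded support. The entropies satisfy $|h(\mu)-h(q)|\le d\log L$, so each $h(q_j)$ is finite. Choose $c_j$ in the closure of every nonempty set $\{q_j>t\}$. For $\xi\sim q$, put
$$\zeta_j=-\log|\xi_j-c_j|,\qquad S=\Sigma(\zeta),\qquad D=E|\zeta-E\zeta|_1.$$
Given $\xi$, draw independent $t_j$ uniformly from $(0,q_j(\xi_j))$, and let $Q=\prod_j\{q_j>t_j\}$. Conditionally on the random box $Q$, the point $\xi$ is uniform on $Q$. The $j$th side of $Q$ has length at least $e^{-\zeta_j}$. Below, $K$ and $u$ are evaluated at $G(\xi)$.

**Lemma 5.3.** *The vector $\zeta$ is integrable, and for $0<\epsilon<1$,*
$$ES+E[nK]\le F+\epsilon D+d\log(4L/\epsilon)+C.\tag{10}$$
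*With $\Gamma=\log L+(F-\lambda\log n)_+$, we have $D\le C\Gamma$ and $E|u^\uparrow-(E\zeta)^\uparrow|_1\le C\Gamma$.*

*Proof.* For every real $a$, the expression $\frac\epsilon4\exp(\zeta_j-\epsilon|\zeta_j-a|)$ is a probability density in $\xi_j$. Gibbs' inequality gives
$$h(q_j)\le E[-\zeta_j+\epsilon|\zeta_j-a|]+\log(4/\epsilon).$$
Since $\zeta_j$ is bounded below and $h(q_j)$ is finite, $\zeta_j$ is integrable. Take $a=E\zeta_j$, sum over $j$, and use $F\ge E[nK]-h(q)-d\log L-C$. This proves equation 10.

If $u^\uparrow_k\ge t$, then $e^{-u}$ is within $\sqrt de^{-t}$ of a coordinate subspace of dimension $k-1$. Apply Lemma 5.2 to each $g_\alpha^{-1}\circ G$ and each such subspace. With $r_k$ the $k$th longest side of $Q$, we get
$$\Pr(u_k^\uparrow+\log r_k\ge t\mid Q)\le CL^{2d}e^{-t}.$$
Because $\log r_k\ge-\zeta^\uparrow_k$, the variable $X=\sum_k(u^\uparrow_k-\zeta_k^\uparrow)_+$ has $EX\le C\log L$. Equation 6 gives
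$$S+X\ge\Sigma(u)\ge\lambda\log n-\lambda\log_+(nK)-C.\tag{11}$$
Hence $E(\lambda\log n-S)_+\le\lambda E\log_+(nK)+C\log L$. Combine this with equation 10 for $\epsilon=1/(4d)$, using $|x|=x+2(-x)_+$ and $2\lambda\log_+x\le x/2+C$. The result is
$$E|S-\lambda\log n|+\tfrac12E[nK]\le D/(4d)+C\Gamma.$$
The $\zeta_j$ are independent, so Jensen's inequality gives $E|\zeta_j-E\zeta_j|\le E|S-ES|$. Thus $D\le2dE|S-\lambda\log n|$. It follows that $E|S-\lambda\log n|$, $E[nK]$ and $D$ are all at most $C\Gamma$.

Finally, $|u^\uparrow-\zeta^\uparrow|_1=2X+S-\Sigma(u)$, whose expectation is at most $C\Gamma$ by equation 11. Rearrangement is a contraction in $\ell^1$, so $E|\zeta^\uparrow-(E\zeta)^\uparrow|_1\le D$. $\square$

*Proof of Theorem 5.1.* Put $p=m-1$.

**Lower bound.** We first show that every $\mu\in\mathcal Q(L)$ satisfies
$$F_n(\mu)\ge\lambda\log n-p\log\log L-C.\tag{12}$$
We may assume $F_n(\mu)\le\lambda\log n$. Define $\chi(w)=|u(w)^\uparrow-(E\zeta)^\uparrow|_1/\log L$. Lemma 5.3 gives $E_\mu\chi\le C$, so by the Gibbs variational inequality
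$$F_n(\mu)+C\ge-\log\int_We^{-nK-\chi}\varphi\,dw.$$
By equation 7, the integral is bounded by a sum, over charts $\alpha$ and permutations $a$ of $E\zeta$, of the terms
$$Cn^{-\lambda}\int_{\mathbb R^d}\exp\Big\{-c\operatorname{dist}(u,(\log n)\Delta_\alpha)-\frac{|u-a|_1}{\log L}\Big\}du.$$
Integration along the at most $p$ directions parallel to $\Delta_\alpha$ contributes at most $C(\log L)^p$. The orthogonal directions contribute a constant. This proves equation 12.

A mixture $\mu=\sum_i\pi_i\mu_i$ satisfies $\mu\ge\pi_i\mu_i$, and so $F_n(\mu)\ge\sum_i\pi_iF_n(\mu_i)-\log N$. Together with $F_n\ge-\log\bar Z_K(n)$, this gives the lower bound in equation 9.

**A fixed flow.** Take the chart $g$ and the cube of equation 8. For $v\in(\log n)\Delta$, put $s=e^{-u^0-v}$, so that $\prod_js_j\asymp n^{-\lambda}$. Let $q_n$ be uniform on $\prod_j[e^{-\epsilon_0}s_j,s_j]$. Then $g_\sharp q_n$ is uniform on a subset of $\{nK\le C\}$ of volume $\asymp n^{-\lambda}$. Since the charts can be chosen with any $\eta$, this proves the last assertion of the theorem. It also proves the upper bound when $p=0$.

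**Using the Lipschitz budget.** Suppose $p\ge1$ and let $\ell\ge1$. Let $V$ be the linear space parallel to $\Delta$, and note that $\Sigma=0$ on $V$. Order the coordinates so that $s_1\ge\dots\ge s_d$. Take the reduced row echelon basis $(\tau^j)_{j\in J}$ of $V$. Thus $|J|=p$, $\tau^j_j=1$, and $\tau_k^j=0$ whenever $k<j$ or $k\in J\setminus\{j\}$. Only finitely many bases arise as $v$ varies.

Let $[x]$ denote $x$ clipped to $[0,1]$, and put $\sigma(\xi)=\ell\sum_{j\in J}[\xi_j/s_j]\tau^j$. Then $\sigma\in V$ and $|\sigma|\le C_1\ell$. Define
$$T_k(\xi)=\begin{cases}s_ke^{\sigma_k(\xi)}+\xi_k-s_k[\xi_k/s_k],&k\in J,\\ \xi_k+(e^{\sigma_k(\xi)}-1)s_k[\xi_k/s_k],&k\notin J.\end{cases}$$
This map is triangular, and the slope of $T_k$ in $\xi_k$ lies between $e^{-C\ell}$ and $e^{C\ell}$. For $j<k$, its Lipschitz constant in $\xi_j$ is at most $e^{C\ell}s_k/s_j\le e^{C\ell}$. Solving for one coordinate at a time shows that $T$ is an $e^{C_2\ell}$-bi-Lipschitz bijection of $\mathbb R^d$.

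Take the source uniform on the box with sides $[0,s_k]$ for $k\in J$ and $[e^{-\epsilon_0}s_k,s_k]$ for $k\notin J$. Inside this box,
$$\det T'=\ell^pe^{\Sigma(\sigma)}=\ell^p,\qquad-\log T(\xi)\in u^0+[0,\epsilon_0]^d+v-\sigma(\xi).$$
Call $v$ admissible if its distance from the relative boundary of $(\log n)\Delta$ is at least $C_1\ell$. For such $v$, equation 8 applies. The push-forward under $g\circ T$ is then uniform on a subset of $\{nK\le C\}$ of volume $\asymp\ell^pn^{-\lambda}$.

Set $\ell=c_0\log\min(L,n)$ with $c_0$ a small constant. If $\ell\ge1$, then $g\circ T$ is $L$-bi-Lipschitz. If $\ell<1$, use the fixed flow instead, reset $\ell=1$, and regard every $v$ as admissible. In both cases $\ell\asymp\log\min(L,n)$.

There are at least $\max\{1,c(\log n/\ell)^p\}$ admissible points with mutual distances greater than $2C_1\ell+\sqrt d$. Their push-forwards have disjoint supports of equal volume. Mix $N$ of them equally, or all of them if there are fewer. The mixture is uniform on a subset of $\{nK\le C\}$ of volume at least $cn^{-\lambda}\min\{N\ell^p,(\log n)^p\}$. This is the upper bound. $\square$

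Since the theorem is uniform over flows and sources, it also covers those fitted to the data.

**Corollary 5.4.** *Under Assumption 2, uniformly in $L\ge2$ and $N\ge1$,*
$$\inf_{\mu\in\mathcal Q(L,N)}\mathrm{KL}\big(\mu\,\|\,p(w|\mathcal D_n)\big)=\Big[(m-1)\log\frac{\log n}{\log L}-\log N\Big]_++O_P(1).$$
*If $\hat\mu\in\mathcal Q(L,N)$ is within one nat of this infimum, its predictive distribution has generalization error $O_P(1/n)$.*

*Proof.* Almost everywhere, $|nK_n-nK|\le(nK+M_n^2)/2$. Hence
$$F_{n/2}-M_n^2/2\le\bar F_n\le F_{3n/2}+M_n^2/2.$$
The divergence from $\mu$ to the posterior is $\bar F_n(\mu)$ minus the unrestricted infimum of $\bar F_n$. Equations 2 and 9 therefore give the first claim. Next, with infima over $\mathcal Q(L,N)$,
$$\tfrac n4E_{\hat\mu}K=F_{n/2}(\hat\mu)-F_{n/4}(\hat\mu)\le\inf F_{3n/2}-\inf F_{n/4}+M_n^2+1\le C+M_n^2.$$
By Jensen's inequality, the divergence from the truth to the predictive distribution is at most $E_{\hat\mu}K$. $\square$

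**Remark.** *The untruncated gamma sources of VIRS need a prior on all of $\mathbb R^d$. Suppose that $K$ and $|\log\varphi|$ grow at most polynomially, and let $\lambda$ be the RLCT on $W$. In the fixed-flow construction, replace each uniform factor by the gamma law with the same mean and shape $(\log n)^2$. This law has bounded moments and entropy $\log s_j-\log\log n+O(1)$. It leaves the interval with probability at most $2e^{-c(\log n)^2}$. By Cauchy-Schwarz, the same fixed flow gives $F_n\le\lambda\log n+d\log\log n+O(1)$.*

## 6 Learning to desingularize with smooth flows

The conditioners in Theorem 3.1 are only Lipschitz. For $0<\beta\le1$, let $\mathcal Q_\beta(L)$ be the part of $\mathcal Q(L)$ in which $G$ is $C^1$ and
$$\|G'(\xi)-G'(\xi')\|\le L|\xi-\xi'|^\beta$$
on the support of the source. Any fixed $C^2$ diffeomorphism of $\mathbb R^d$ meets these conditions, with a fixed $L$, on all sources of finite free energy.

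Consider regression with standard Gaussian noise, $x$ uniform on $[-1,1]$, and
$$f_w(x)=\sum_{h=1}^Hb_h\tanh(a_hx),\qquad W=[-R,R]^{2H}.$$
Let the true regression function be zero. Aoyagi & Watanabe (2006) showed that $\lambda=(H+i^2+i)/(4i+2)$, where $i=\lfloor\sqrt H\rfloor$.

**Theorem 6.1.** *Fix $0<\beta\le1$ and consider this tanh network. If $H\le4$, then $\inf_{\mathcal Q_\beta(L)}F_n=\lambda\log n+O(1)$ for some fixed $L$. If $H\ge5$, there is $c>0$ such that for all large $n$,*
$$\inf_{\mu\in\mathcal Q_\beta(n^c)}F_n(\mu)\ge(\lambda+c)\log n.$$

The proof is in Appendix B. For $H\ge5$ the posterior concentrates near a curved cone, at a scale that shrinks with $n$. A smooth flow is almost affine at that scale and cannot follow the cone.

The loss can be as large as a factor of order $d$.

**Proposition 6.2.** *Let $d\ge3$, let $\nu\ge3$ be an integer, and let $B$ be an invertible indefinite symmetric matrix. Put $K(w)=(w^\top Bw)^2+|w|^{2\nu}$ on $[-1,1]^d$. Then $\lambda\le\frac12+\frac{d-2}{2\nu}$. For $2\le L=n^{o(1)}$, however, $\inf_{\mathcal Q_1(L)}F_n=(d/4+o(1))\log n$, a value attained by the identity flow.*

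Both proofs first reduce to a single box. Write $x\preceq y$ for $x\le n^{o(1)}y$, and $x\approx y$ when both $x\preceq y$ and $y\preceq x$. Put $\omega=e^{\sqrt{\log n}}$ and $\delta=\sqrt{\omega/n}$.

**Lemma 6.3.** *Let $\mu=G_\sharp q\in\mathcal Q(L)$, with $L=n^{o(1)}$ and $F=F_n(\mu)=O(\log n)$. The support of $q$ contains a box $Q$ such that $G(Q)\subset W$, $|Q|\succeq e^{-F}$, and $K\circ G\le\delta^2$ outside a fraction $O(\log n/\omega)$ of $Q$.*

*Proof.* Lemma 5.3 gives $D=O(\log n)$. Use equation 10 with $\epsilon=1/\log n$, and recall that the random box satisfies $-\log|Q|\le S$. Some realization with $G(Q)\subset W$ then has
$$-\log|Q|+|Q|^{-1}\textstyle\int_QnK\circ G\le F+o(\log n).$$
Since $|Q|\le L^d|W|$, the average of $nK\circ G$ is $O(\log n)$. Apply Markov's inequality. $\square$

*Proof of Proposition 6.2.* Put $t=\delta^{1/\nu}$. By scaling, the set $\{|w|\le t,\ |w^\top Bw|\le\delta\}$ has volume at least $c\delta t^{d-2}$. This bounds $\lambda$. The uniform law on a centered cube of side $n^{-1/4}$ gives the upper bound $d/4$.

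For the lower bound, take the box of Lemma 6.3, with sides $r_j$. Most of it is mapped into $\{|w|\le t\}$, so Lemma 5.2 gives $\operatorname{diam}Q\preceq t$. Let $J$ be the Jacobian at its center. On $Q$ we have $|G|\preceq t$ and $\|G'-J\|\preceq t$.

Put $\psi=G^\top BG$ and $M=J^\top BJ$. The gradient of $\psi(\xi)-\xi^\top M\xi$ is
$$2(G'-J)^\top BG+2J^\top B(G-J\xi),$$
which has Lipschitz constant $\preceq t$. Since $\|M\|\preceq1$ and $|\det M|\succeq1$, some permutation $j\mapsto j'$ has $|M_{jj'}|\succeq1$ for all $j$.

Let $z_j$ be the vector of length $r_j/4$ along the $j$th axis. For each $j$ we can find $\xi$ such that $\xi$, $\xi+z_j$, $\xi+z_{j'}$ and $\xi+z_j+z_{j'}$ all lie in $Q\cap\{|\psi|\le\delta\}$. The second difference of $\psi$ at these points gives $r_jr_{j'}\preceq\delta$. Multiplying over $j$ gives $|Q|\preceq\delta^{d/2}\approx n^{-d/4}$. $\square$

## 7 Conclusion

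A normalizing flow does not have to approximate a resolution map in order to recover the leading term of the evidence. One volume-preserving Lipschitz flow suffices, provided the source is learned. The multiplicity sets the price of going further: a bounded variational gap is possible exactly when $N(\log L)^{m-1}$ is at least of order $(\log n)^{m-1}$. Uniformly smooth flows can miss even the leading term.

These results describe the optimum of the variational problem. They do not bound the size of a network that represents the conditioners, nor show that gradient descent finds it. We make no claim for multimodal mean-field sources, or for priors that vanish on the singular set.

## References

- *Variational Inference via Resolution of Singularities* (VIRS). Source manuscript.
- M. Aoyagi and S. Watanabe (2006). Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. Formula as quoted in VIRS, Section 7.
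- J. Behrmann, P. Vicol, K.-C. Wang, R. Grosse and J.-H. Jacobsen (2021). Understanding and mitigating exploding inverses in invertible neural networks. *AISTATS*.
- A. Bhattacharya, D. Pati and S. Plummer (2020). Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537. Published with Y. Yang in *Statistical Science* 41 (2026).
- R. Cluckers and I. Halupczok (2012). Approximations and Lipschitz continuity in $p$-adic semi-algebraic and subanalytic geometry. arXiv:1009.3414.
- T. Collins, A. Greenleaf and M. Pramanik (2013). A multi-dimensional resolution of singularities with applications to analysis. arXiv:1007.0519.
- R. Cornish, A. Caterini, G. Deligiannidis and A. Doucet (2020). Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*.
- L. van den Dries and P. Speissegger (2002). O-minimal preparation theorems. In *Model Theory and Applications*.
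- M. Iske and C.-B. Schönlieb (2026). Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172.
- K. Kurdyka (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. *Lecture Notes in Math.* 1524.
- K. Kurdyka and A. Parusiński (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43.
- J.-M. Lion and J.-P. Rolin (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47.
- S. Nakajima and S. Watanabe (2007). Variational Bayes solution of linear neural networks and its generalization performance. *Neural Computation* 19.
- N. Nguyen and G. Valette (2016). Lipschitz stratifications in o-minimal structures. *Ann. Sci. ÉNS* 49.
- A. Parusiński (1994). Lipschitz stratification of subanalytic sets. *Ann. Sci. ÉNS* 27.
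- D. H. Phong, E. M. Stein and J. Sturm (1999). On the growth and stability of real-analytic functions. *Amer. J. Math.* 121.
- G. Valette (2005). Lipschitz triangulations. *Illinois J. Math.* 49.
- G. Valette (2025). On subanalytic geometry. arXiv:2507.23622.
- A. Varchenko (1976). Newton polyhedra and estimation of oscillating integrals. *Funct. Anal. Appl.* 10.
- A. Verine, B. Negrevergne, Y. Chevaleyre and F. Rossi (2022). On the expressivity of bi-Lipschitz normalizing flows. *ACML*.
- S. Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- S. Wei and E. Lau (2023). Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035.
- Y. Zhang and Y. Yang (2023). Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.

## A Proof of the Lipschitz standard form

Here **definable** means globally subanalytic. The set $W$ and the function $K|_W$ are definable. We use $C^1$ cell decomposition and the basic dimension theory of definable sets (see Valette, 2025), together with two published theorems. Write $x=(x',x_d)$.

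**Preparation** (Parusiński, 1994; Lion & Rolin, 1997; in this form, van den Dries & Speissegger, 2002). *Given a definable $f:\mathbb R^d\to\mathbb R$ and $\epsilon>0$, there is a finite definable partition of $\mathbb R^d$ such that on each part*
$$f(x)=c(x')\,|x_d-\vartheta(x')|^r\,e(x),\qquad x_d\ne\vartheta(x'),\qquad|e(x)-1|<\epsilon,$$
*where $r\in\mathbb Q$ and $c,\vartheta$ are definable functions on $\mathbb R^{d-1}$.*

**Quasi-convex decomposition** (Kurdyka, 1992; Kurdyka & Parusiński, 2006). *There is $M$, depending only on the ambient dimension, such that every bounded definable set is a finite union of definable sets in each of which any two points $x,z$ are joined by an arc of length at most $M|x-z|$.*

Theorem 3.1 is the case $A=W\cap\{K>0\}$, $f_1=K$ of the following statement. A monomial means $cy^\kappa$ with $c>0$ and $\kappa\in\mathbb Q^d$.

**Proposition A.1.** *Let $A\subset\mathbb R^d$ be bounded and definable, let $f_i:A\to(0,\infty)$ be finitely many definable functions, and let $\eta>0$. There are finitely many pairs $(g,U)$ with the following properties. Each $g$ is an $e^\eta$-bi-Lipschitz additive flow, and each $-\log U$ is an open convex polyhedron. The sets $g(U)$ lie in $A$ and cover it up to a null set. On $U$, each $f_i\circ g$ is within a factor $e^{\pm\eta}$ of a monomial.*

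*Proof.* We use induction on $d$. The case $d=0$ is trivial. Put $\epsilon=\min(\eta,1)/4$.

**Step 1: slow variation.** We find a compact definable set $X$ of dimension less than $d$, and $c_1>0$, such that for $x\in A\setminus X$,
$$|z-x|\le c_1\operatorname{dist}(x,X)\quad\Longrightarrow\quad z\in A\ \text{ and }\ |\log f_i(z)-\log f_i(x)|\le\epsilon\ \text{ for all } i.\tag{13}$$
Extend each $f_i$ by $1$. Prepare it with each coordinate in turn playing the role of $x_d$, arranging that $|\log e|\le\epsilon/(4d)$. Let $X$ be the union of the boundaries of $A$ and of all the parts, intersected with $\bar A$.

The open ball about $x$ of radius $\varrho=\operatorname{dist}(x,X)$ lies in $A$ and in one part of each partition. It therefore misses the graphs of the corresponding functions $\vartheta$. Move from $x$ to $z$ one coordinate at a time. The moving coordinate changes by at most $c_1\varrho$ and stays at least $(1-c_1)\varrho$ away from $\vartheta$. Each move changes $\log f_i$ by at most $|r|c_1/(1-c_1)+\epsilon/(2d)$. A small $c_1$ gives equation 13.

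**Step 2: Lipschitz graphs.** By cell decomposition, $X$ lies in finitely many bounded definable $C^1$ hypersurfaces. Cut these into pieces on which the normal direction varies little. Decompose each piece into $C^1$ cells, in orthonormal coordinates whose last axis is one of its normals. The cells of dimension $d-1$ are dense in the hypersurfaces. They are graphs, over open sets, of functions with gradient at most $\epsilon/M$.

After a quasi-convex decomposition of their domains, these functions $\theta$ are $\epsilon$-Lipschitz. Extend each to $\mathbb R^{d-1}$ by the definable formula $\inf_{z'}\{\theta(z')+\epsilon|x'-z'|\}$. The extended graphs are closed, so they cover $X$. Replace $X$ by their union, which preserves equation 13.

Divide $A\setminus X$ according to the nearest graph and the side of that graph on which the point lies. Each piece has the form $h(B)$, where
$$h(x',s)=O(x',\theta(x')+s),\qquad B\subset\mathbb R^{d-1}\times(0,\infty),$$
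with $O$ orthogonal and $B$ bounded and definable. On $B$ we have $\operatorname{dist}(h(x',s),X)\ge s/2$. So there is $\gamma>0$ such that, whenever $(x',s)\in B$ and $|\log(s'/s)|\le\gamma$,
$$h(x',s')\in A,\qquad|\log f_i(h(x',s'))-\log f_i(h(x',s))|\le\epsilon.\tag{14}$$

**Step 3: powers of $s$.** Prepare $f_i\circ h$ in the variable $s$, so that it is comparable to $c(x')|s-\vartheta(x')|^r$ on each part of $B$. Where $s>2|\vartheta|$, it is comparable to $cs^r$. Where $s<|\vartheta|/2$, it is comparable to $c|\vartheta|^r$.

Decompose the remaining region into cells. In an open cell, each fiber over $x'$ is an interval whose endpoints have ratio at most $4$. Applying equation 14 a bounded number of times shows that $f_i\circ h$ is comparable to its value at the midpoint of the fiber. That value is a definable function of $x'$.

In all cases, $f_i\circ h\asymp c_i(x')s^{r_i}$ with $c_i$ positive and definable. Subdivide according to the value of the ratio and rescale $c_i$, so that the ratio lies in $[e^{-\epsilon},e^\epsilon]$. Take a common refinement over $i$. Up to a null set, $B$ is now a finite union of open cells
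$$\{(x',s):x'\in A',\ a(x')<s<b(x')\}$$
on which all these approximations hold. After splitting $A'$ and discarding a null set, we may assume that $a\equiv0$ or $a>0$.

**Step 4: induction.** Shrink $\gamma$ so that $\gamma\le\epsilon$ and $\gamma|r_i|\le\epsilon$ for all $i$. Apply the inductive hypothesis on $A'$, with tolerance $\gamma/3$, to $b$, the $c_i$, and $a$ if it is positive. This gives pairs $(g^-,U^-)$ and monomials $\tilde a,\tilde b,\tilde c_i$, where we put $\tilde a=0$ if $a\equiv0$. Define
$$g(y',s)=h(g^-(y'),s),\qquad U=\{(y',s):y'\in U^-,\ e^{-\gamma/3}\tilde a(y')<s<e^{\gamma/3}\tilde b(y')\}.$$
The map $g$ is an additive flow with bi-Lipschitz constant at most $(1+\epsilon)e^{\gamma/3}\le e^\eta$. The set $-\log U$ is an open convex polyhedron.

The fiber of $U$ over $y'$ contains the interval $(a,b)$ at $x'=g^-(y')$, which gives the covering property. Every point of this fiber is within logarithmic distance $\gamma$ of a point of $(a,b)$. Equation 14 therefore gives $g(U)\subset A$.

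Finally, compare $\log f_i(g(y',s))$ with $\log(\tilde c_i(y')s^{r_i})$. There are four errors: from equation 14, from Step 3, from moving $s$ in $s^{r_i}$, and from replacing $c_i$ by $\tilde c_i$. Each is at most $\epsilon$, so their sum is at most $\eta$. $\square$

## B Proof of Theorem 6.1

Put $\psi_k(w)=\sum_hb_ha_h^{2k-1}$ and $\pi_k(z)=z\prod_{l<k}(z^2-a_l^2)$. We use the standard estimate, valid on $W$,
$$K\asymp\sum_{k=1}^H\Big(\sum_{h\ge k}b_h\pi_k(a_h)\Big)^2\asymp\sum_{k=1}^H\psi_k^2.\tag{15}$$
To verify it, apply Newton interpolation at $a_1^2,\dots,a_H^2$ to the analytic function $s\mapsto\tanh(\sqrt sx)/\sqrt s$. This gives $f_w(x)=\sum_k\tau_k(x)\sum_{h\ge k}b_h\pi_k(a_h)$, where the divided differences $\tau_k$ depend continuously on $a$. The Taylor series of $\tau_k$ begins with a nonzero multiple of $x^{2k-1}$, so the $\tau_k$ are linearly independent. Compactness gives the first comparison. The second follows from a unit triangular change of basis with bounded entries.

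**The case $H\le4$.** Here $\lambda=(H+2)/6$. Near an interior point with $a=0$ and $b_1\ne0$, the functions $(\psi_1,a_2,\dots,a_H,b)$ are analytic coordinates. In these coordinates take the box with $|\psi_1|\le cn^{-1/2}$, $|a_h|\le cn^{-1/6}$ for $h\ge2$, and $b$ in a fixed small cube. It has volume $\asymp n^{-\lambda}$, and $nK\le C$ on it by equation 15. Theorem 5.1 supplies the matching lower bound.

**The case $H\ge5$.** Now $2\le i<H/2$. If the claim fails, then along a sequence of $n$ there are members of $\mathcal Q_\beta(L)$ with $L=n^{o(1)}$ and $F_n\le(\lambda+o(1))\log n$. Lemma 6.3 gives boxes $Q$ with $|Q|\succeq\delta^{2\lambda}$.

**Step 1: locating the image.** At each $w$, label the hidden units greedily (the Leja ordering) so that
$$\sigma_k:=|\pi_k(a_k)|=\max_h|\pi_k(a_h)|.$$
Since $\pi_k$ is monic of degree $2k-1$, the set $\{|\pi_k|\le\sigma\}$ has length at most $C\sigma^{1/(2k-1)}$. Points at which some $\sigma_k$ or $|b_h|$ is below $\delta^{4H^2}$ thus have volume $O(\delta^{2H})$. They are negligible because $2\lambda\le H$.

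Classify the other points of $\{K\le\delta^2\}$ by their labelling and by the dyadic sizes of all $\sigma_k$ and $|b_h|$. Some class $\Omega$ has a preimage $A\subset Q$ with $|A|\ge c|Q|/(\log n)^{2H}$. Hence $|\Omega|\succeq\delta^{2\lambda}$. After passing to a subsequence, $\sigma_k\approx\delta^{e_k}$ on $\Omega$ for fixed $e_k\ge0$. Put $t=\delta^{e_1}$, so that all $|a_h|\preceq t$.

Given the earlier $a_l$, each constraint $|\pi_l(a_k)|\le\sigma_l$ with $l\le k$ confines $a_k$ to a set of length $\preceq\delta^{e_l/(2l-1)}$. For $l=2$ the length is also $\preceq\delta^{e_2-2e_1}$, because the roots $0,\pm a_1$ are $\approx t$ apart. Let $\gamma_k$ be the largest of these exponents available for $a_k$. Then $e_1=\gamma_1\le\dots\le\gamma_H$.

By equation 15, given $a$ and the later $b_h$, the weight $b_k$ lies in an interval of length $\preceq\delta^{(1-e_k)_+}$. Bounding $|\Omega|$ by Fubini's theorem gives
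$$2\lambda\ge\sum_{k=1}^Hx_k,\qquad x_k:=\gamma_k+(1-e_k)_+.$$
Put $\gamma=\gamma_{i+1}$ and $\theta=(H-i^2)/(2i+1)\in[0,1)$. The terms satisfy
$$\begin{aligned}
x_1&\ge1,\qquad x_2\ge\gamma_2+1-e_2\ge1-2\gamma_1\ge1-2\gamma,\\
x_k&\ge\gamma_k+1-e_k\ge1-(2k-2)\gamma&&(3\le k\le i),\\
x_{i+1}&\ge\gamma+(1-(2i+1)\gamma)_+\ge\gamma+\theta(1-(2i+1)\gamma),\\
x_k&\ge\gamma_k\ge\gamma&&(k>i+1).
\end{aligned}$$
The final bounds sum to $i+\theta=2\lambda$, so every inequality is an equality. In particular, all $\gamma_k$ equal $\gamma$. Thus $t=\delta^\gamma$ and $\sigma_k\succeq t^{2k-1}$. Every factor of $\sigma_k$ must then have its largest possible size, so $e_k=(2k-1)\gamma$ and, on $\Omega$,
$$|a_h|\approx t,\qquad|a_h^2-a_l^2|\approx t^2\quad(h\ne l).\tag{16}$$
Equality for $x_{i+1}$ gives $\gamma\ge1/(2i+1)$, with equality if $\theta>0$. Equality for $x_i$ gives $\gamma\le1/(2i-1)$. Since $\theta>0$ when $i=2$, we conclude that
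$$0<\gamma\le1/5,\qquad\delta^{2\lambda}=\delta^it^{H-i^2}.\tag{17}$$

Fix $h$, and regard $(\psi_1,\dots,\psi_i)$ as an affine function of $i$ output weights other than $b_h$. Its Vandermonde determinant has size $\approx t^{i^2}$ by equation 16. Therefore $|\Omega|\preceq t^H\delta^it^{-i^2}\sup_\Omega|b_h|$. By equation 17, all $|b_h|\approx1$ on $\Omega$.

**Step 2: the box has $2H-i$ long sides.** Order the sides of $Q$ as $r_1\ge\dots\ge r_{2H}$, and put $k=2H-i$. We have $r_1\preceq1$. Lemma 5.2 with $V=\{a=0\}$ gives $r_{H+1}\preceq t$.

Tile $Q$ by cutting its first $k$ sides into lengths between $r_k/2$ and $r_k$. Some tile $Q'$ has $|A\cap Q'|\succeq r_k^k\prod_{j>k}r_j$, and its image has diameter $\preceq r_k$.

Fix the $k$ weights other than $a_1,\dots,a_i$. On $\Omega$, the map $(a_1,\dots,a_i)\mapsto(\psi_1,\dots,\psi_i)$ has Jacobian of size $\approx t^{i(i-1)}$ and values of size $O(\delta)$. By Bézout's theorem, each value has a bounded number of nondegenerate preimages. The area formula then gives
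$$|G(A\cap Q')|\preceq r_k^k\,\delta^it^{-i(i-1)}.$$
Hence $\prod_{j>k}r_j\preceq\delta^it^{-i(i-1)}$, and so
$$\delta^it^{H-i^2}\preceq|Q|\preceq t^{H-i-1}\,r_k\,\delta^it^{-i(i-1)}.$$
This proves $r_k\succeq t$.

**Step 3: curvature.** Put $\rho=\min(r_k,t)/\omega\approx t$. Let $v$ range over the cube $[-\rho,\rho]^k$ in the $k$ longest directions. For each $v$, the set of $\xi\in Q$ with $\xi+v\notin Q\cap\{K\circ G\le\delta^2\}$ has volume $O(|Q|\log n/\omega)=o(|A|)$. By Fubini's theorem, there is $\xi\in A$ such that both $\xi\pm v$ lie in $Q\cap\{K\circ G\le\delta^2\}$ for at least half of all $v$.

Put $w=G(\xi)$ and $J=G'(\xi)$. For these $v$, the Hölder condition gives $|G(\xi\pm v)-w\mp Jv|\preceq t^{1+\beta}$. Within distance $\preceq t$ of $w$ we have $|\nabla\psi_2|\preceq t^2$. Equation 15 therefore gives $|\psi_2(w\pm Jv)|\preceq\delta+t^{3+\beta}$. Since $\psi_2$ is a quartic polynomial and $\delta\le t^5$, its symmetric second difference yields
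$$|\psi_2''(w)[Jv,Jv]|\preceq\delta+t^{3+\beta}+t^4\preceq t^{3+\beta}.\tag{18}$$
By the Remez inequality, a bound for a quadratic on half of a cube extends to the whole cube at the cost of a constant factor. So equation 18 holds for every $v$ in the cube.

At least $H/2>i$ of the numbers $a_hb_h$ have the same sign. The span of the corresponding $a$-directions has dimension greater than $i$. The image under $J$ of the $k$ longest directions has codimension $i$, so these two subspaces intersect nontrivially. Choose $v$ of length $\rho$ with $z=Jv$ in the intersection. Then
$$|\psi_2''(w)[z,z]|=6\sum_h|a_hb_h|z_{a_h}^2\succeq t^3.$$
This contradicts equation 18, because $t=\delta^\gamma$ with $\gamma>0$. $\square$
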